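# The Price of Unlinkable Reports: How Many Strings Can Be Learned under Longitudinal Privacy?

Claude

*Autonomous unpublished manuscript*

## Abstract

RAPPOR is meant to find the common strings among $N$ clients, protect each client's value over repeated collection, and keep a client's reports from being linked to one another. We determine how far these goals are compatible. We consider non-interactive protocols in which all clients run the same algorithm, with arbitrary state, and each round is decoded from its own reports. The full sequence of reports must be $\epsilon$-differentially private, with $\epsilon\le1$, and the dictionary must be large.

Put $n=\epsilon^2N$. A one-time collection can detect strings of frequency $1/x$ for $x$ up to order $\sqrt n$. Suppose that collection lasts $T$ rounds, and that any two sets of $t$ reports from one client multiply the odds of a link by at most $\Lambda\ge2$ on average. We prove that the largest attainable $x$ is, up to constant factors,

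$$\min\Big\{\sqrt n,\ \ \Lambda+(\Lambda n^2/t^2)^{1/5}+\sqrt{n/T}\Big\}.$$

For long collections with $\Lambda$ and $t$ fixed, the exponent therefore falls from $1/2$ to $2/5$. Without shared randomness it falls to $1/3$, up to logarithms of the dictionary size. A variant of RAPPOR attains these bounds.

## 1 Introduction

Software vendors gather statistics from the same clients day after day. Consider a client that answers a sensitive question by randomized response. If it flips new coins every day, the average of its answers exposes the truth. If it stores one noisy answer and repeats it, averaging is useless, but a long stored answer works as a serial number.

RAPPOR, due to Erlingsson, Pihur and Korolova [1], addresses both dangers. A *Permanent* randomized response is stored once, and an *Instantaneous* randomized response disguises it in each report.

Two remarks in that paper pull in opposite directions. Its Section 4.2 estimates, from a one-time analysis, that about $\sqrt N/10$ strings can be detected. Its Section 6.1 warns that small cohorts and large Bloom filters help an attacker to track clients. Yet separating more strings takes more cohorts or more bits. We show that this conflict is not specific to RAPPOR's design, and we find the optimal compromise.

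### 1.1 Privacy, Linkability and Resolution

There are $N$ clients, $T\ge2$ rounds, and a dictionary of $M\ge2$ strings. A protocol may publish a random *seed*, independent of the data, for example to choose hash functions. Otherwise it is *seedless*.

All clients run the same algorithm with independent private coins. A client with value $v$ produces reports $S=(S_1,\dots,S_T)$ from finite alphabets, with joint law $P_v$ given the seed. The algorithm may keep any state and may change from round to round. Anything client-specific that the decoder needs, such as a cohort number, counts as part of the report.

**Privacy.** The protocol is *$\epsilon$-private* if $P_v\le e^\epsilon P_{v'}$ for all seeds and all $v,v'$. This is RAPPOR's longitudinal parameter $\epsilon_\infty$. Throughout, $0<\epsilon\le1$ and $n=\epsilon^2N$.

**Linkability.** A *window* is a nonempty set of at most $t$ rounds. Fix a seed, a value $v$, and disjoint windows $A,A'$. Let $P$ be the law of $(S_A,S_{A'})$ when both parts come from one client holding $v$. Let $Q$ be the law when they come from two different clients holding $v$. Define

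$$\mathcal L(P)=\sum_s \frac{P(s)^2}{Q(s)}=1+\chi^2(P\,\|\,Q).$$

This is the mean factor by which one client's reports multiply an attacker's odds that they have a common source. Independent reports have $\mathcal L=1$. Repeating a random label with $m$ possible values gives $\mathcal L=m$.

The protocol is *$(\Lambda,\delta,t)$-unlinkable* if, for every such choice, there is a measure $0\le P'\le P$ of mass at least $1-\delta$ with $\sum_s P'(s)^2/Q(s)\le\Lambda$. For $\delta=0$ this says that $\mathcal L(P)\le\Lambda$.

**Resolution.** Client values are drawn independently from a population $p$. The protocol *resolves* $x\ge1$ if, for each round $i$ and string $v$, some test based on the seed and the $N$ reports of round $i$ satisfies the following for every $p$:

- if $p_v\ge1/x$, it declares $v$ present with probability at least $0.95$;
- if $p_v=0$, it does so with probability at most $0.05$.

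These probabilities include the seed. Thus $x$ is the number of equally common strings that can be detected, as in [1], with error controlled separately for each string.

### 1.2 The Cost of Unlinkability

Define

$$X(\Lambda)=\min\Big\{\sqrt n,\ \Lambda+(\Lambda n^2/t^2)^{1/5}+\sqrt{n/T}\Big\},$$

$$X_0(\Lambda)=\min\Big\{\sqrt n,\ \sqrt\Lambda+(\Lambda n^2/t^2)^{1/6}+\sqrt{n/T}\Big\}.$$

For $\Lambda\ge2$ and $M>\sqrt N$, the best resolution of an $\epsilon$-private, $(\Lambda,0,t)$-unlinkable protocol has order $X(\Lambda)$ (Theorems 2 and 3). For seedless protocols with $M>N$, it is $X_0(\Lambda)$ up to a factor $O(\sqrt{\ln M})$. The impossibility bounds also tolerate a small $\delta$ and approximate privacy.

The exponent $2/5$ is easy to see in RAPPOR itself. Separating $x$ strings takes about $x$ stored bits. If each reported bit has correlation $r$ with the stored bit, two reports stay unlinkable only while $xr^4\lesssim1$. The estimation noise, $1/(r\sqrt n)$, must also be below $1/x$. Together these give $x^5\lesssim n^2$. The main work is to prove the same limit for protocols that have no stored bits, no symmetry between rounds, and arbitrary decoders.

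Section 6 draws two consequences. First, over enough rounds, every seedless protocol with resolution $\Omega(\sqrt n)$ and $M>N$ lets an attacker who knows a client's value pick that client out of all $N$. The attack uses two rounds and succeeds with probability $\Omega(\epsilon^2)$. Second, we find the optimal exponents for $(\gamma,\delta)$-untrackability with fixed $\gamma>0$ and inverse-polynomial $\delta\le 1/N$. This settles, up to logarithms, one regime of a question of Naor and Vexler [2].

Below, $c$ and $C$ denote positive absolute constants whose values may change.

## 2 The Reporting Algorithm

The algorithm has parameters $m$ (cohorts), $k$ (bits), $0<r\le1$ and $0<\beta\le\epsilon/10$. Each string $v$ has a codeword $u(v)\in\{\pm1\}^{mk}$, cut into $m$ blocks $u_1(v),\dots,u_m(v)$ of length $k$. A client holding $v$ proceeds as follows.

1. **Cohort.** Choose $j\in\{1,\dots,m\}$ uniformly and store it.
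2. **Permanent response.** Draw and store $B'\in\{\pm1\}^k$, where
$$\Pr(B'=b)=2^{-k}\big(1+\beta\,\mathrm{sgn}\langle u_j(v),b\rangle\big),\qquad \mathrm{sgn}\,0=0.$$
3. **Instantaneous response.** In each round, form $Y$ by flipping each bit of $B'$ independently with probability $(1-r)/2$.
4. **Report.** Send $(j,Y)$.

The cohorts and the two stages are RAPPOR's. Step 2 replaces its noisy Bloom filter with a half-space randomizer of the kind introduced by Duchi, Jordan and Wainwright [3]. To sample it, draw $b$ uniformly, keep it with probability $(1+\beta\,\mathrm{sgn}\langle u_j(v),b\rangle)/2$, and negate it otherwise.

### 2.1 Two Modifications

- **Plain memoization.** Take $k=r=1$, so that the client always sends the same pair $(j,B')$.
- **Single-round reporting.** Take $k=r=1$, but send the pair only in one secret, uniformly random round. Send a blank in all other rounds.

## 3 Privacy and Linkability of the Reports

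**Theorem 1.** *The algorithm and both modifications are $\epsilon$-private. The algorithm has $\mathcal L\le2m$ if $r^2\le1/(2t\sqrt k)$. Plain memoization has $\mathcal L=2m$, and single-round reporting has $\mathcal L\le2$.*

*Proof.* The reports depend on $v$ only through $(j,B')$. The likelihood ratios of this pair are at most $(1+\beta)/(1-\beta)\le e^\epsilon$, which proves privacy.

For linkability, let $P_j$ be the law of the two windows given cohort $j$, and let $Q_j$ be the product of its marginals. Then $\mathcal L(P)=\sum_j\mathcal L(P_j)$. Let $P^\circ,Q^\circ$ be the corresponding laws for uniform $B'$. We have

$$1-\beta\le P_j/P^\circ\le1+\beta,\qquad(1-\beta)^2\le Q_j/Q^\circ\le(1+\beta)^2. \tag{1}$$

Hence $\mathcal L(P_j)\le(11/9)^2\mathcal L(P^\circ)$.

Under $P^\circ$ the $k$ coordinates are independent. Let $f_l$ and $f_l'$ be the posterior means of $B'_l$ given the first and the second window. Conditioning on $B_l'$ multiplies the probability of coordinate $l$ of the first window by $1+B_l'f_l$, and similarly for the second. Averaging over $B'$ gives

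$$P^\circ/Q^\circ=\prod_{l=1}^k(1+f_lf_l'),\qquad \mathcal L(P^\circ)=\big(1+\mathbb E f_1^2\;\mathbb E f_1'^2\big)^k. \tag{2}$$

The Bhattacharyya coefficient between the laws of the first window's coordinate given $B_1'=1$ and given $B_1'=-1$ is $\mathbb E\sqrt{1-f_1^2}$. It also equals $(1-r^2)^{|A|/2}$, because it multiplies over rounds. Jensen's inequality gives

$$\mathbb E f_1^2\le1-(1-r^2)^{|A|}\le tr^2,$$

and the same holds for $f_1'$. Therefore $\mathcal L(P)\le m(11/9)^2e^{1/4}<2m$.

Plain memoization repeats a label with $2m$ values. In single-round reporting, consider the two indicators of whether each window contains a nonblank report. Given any value of these indicators that is possible under $P$, the laws $P$ and $Q$ agree. So $\mathcal L$ equals its value for the two indicators, which is one plus their squared correlation. ∎

## 4 Decoding the Reports

Let $a_k=\mathbb E|b_1+\dots+b_k|/\sqrt k$ for independent uniform signs. The sum has second moment $k$ and fourth moment at most $3k^2$, so Hölder's inequality gives $a_k\ge1/\sqrt3$. The server computes

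$$\hat p_v=\frac1{N\beta r a_k\sqrt k}\sum_{\text{reports }(j,Y)}\langle u_j(v),Y\rangle$$

and declares $v$ present if $\hat p_v\ge1/(2x)$.

**Lemma 1.** *Suppose that $N\beta^2r^2\ge1920x^2$ and that $mk$ is a power of two. With suitable codewords, the algorithm resolves $x$ using a seed if $mk\ge160x$, and without a seed if $mk\ge64x^2\ln M$. The same holds for single-round reporting if $N\beta^2\ge1920Tx^2$.*

*Proof.* By symmetry among the coordinates, a client holding $v'$ has $\mathbb E[Y\mid j]=\beta ra_ku_j(v')/\sqrt k$. Given the codewords, therefore,

$$\mathbb E\hat p_v=p_v+\sum_{v'\ne v}p_{v'}\frac{\langle u(v),u(v')\rangle}{mk}. \tag{3}$$

Given $j$, the density of $Y$ relative to the uniform law is one plus an odd function. Hence $\mathbb E\langle u_j(v),Y\rangle^2=k$, and $\mathrm{Var}\,\hat p_v\le3/(N\beta^2r^2)$. By Chebyshev's inequality, $|\hat p_v-\mathbb E\hat p_v|<1/(4x)$ except with probability $1/40$. It remains to bound the sum in (3) by $1/(4x)$ in absolute value, except with probability $1/40$.

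With a seed, give each string an independent uniform row of a Hadamard matrix of order $mk$. The sum is then the mass of the other strings that share $v$'s row. Its mean is at most $1/(mk)$, and Markov's inequality applies.

Without a seed, fix codewords with $|\langle u(v),u(v')\rangle|\le mk/(4x)$ for all $v\ne v'$. They exist because, by Hoeffding's inequality, random codewords fail with probability less than $M^2e^{-mk/(32x^2)}\le1$.

For single-round reporting, omit the blanks and multiply the estimate by $T$. The mean is unchanged, and the variance bound grows by a factor $T$. ∎

### 4.1 Choosing the Parameters

The best choice spends the linkability budget on cohorts first. If more capacity is needed, it adds bits and lowers $r$.

**Theorem 2.** *Let $\Lambda\ge2$. If $1\le x\le cX(\Lambda)$, some $\epsilon$-private, $(\Lambda,0,t)$-unlinkable protocol resolves $x$. If $1\le x\le cX_0(\Lambda/\ln M)$, some seedless one does.*

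*Proof.* Set $\beta=\epsilon/10$. Let $D=160x$ in the seeded case and $D=64x^2\ln M$ in the seedless case. For small enough $c$, the hypothesis gives $n\ge Cx^2$ and at least one of

$$n\ge CTx^2,\qquad D\le\Lambda/4,\qquad n\ge Ctx^2\sqrt{D/\Lambda},$$

with $C$ as large as we wish.

In the first case, use single-round reporting with $m\ge D$ a power of two. Otherwise let $m$ be the power of two in $(\Lambda/4,\Lambda/2]$. If $D\le m$, use plain memoization.

If $D>m$, the third inequality holds. Let $k$ be the least power of two with $mk\ge D$, so that $k\le8D/\Lambda$, and take $r^2=1/(2t\sqrt k)$. In each case Theorem 1 and Lemma 1 apply. ∎

### 4.2 The Chrome Parameters

The homepage collection in [1] used 32 cohorts and 128 bits. With its noise parameters, the same bit in two reports has correlation $15/247$ at an unset Bloom position and $15/231$ at a set position. For $t=1$ and two set positions,

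$$\mathcal L=32\,\big(1+(15/247)^2\big)^{126}\big(1+(15/231)^2\big)^2\approx51.$$

The bits contribute a factor of only about $1.6$, which is the balance used in Theorem 2. Placing all 4096 positions in one cohort would give $\mathcal L\approx3.5\times10^6$.

## 5 What Can Any Protocol Learn?

**Theorem 3.** *Let $\Lambda\ge1$. Suppose that an $\epsilon$-private, $(\Lambda,\delta,t)$-unlinkable protocol resolves $x$.*

*(a) If $M>\sqrt N$, then $x\le C\big(X(\Lambda)+\delta^{1/4}\sqrt n\big)$.*

*(b) If the protocol is seedless and $M>N$, then $x\le C\big(X_0(\Lambda)+\delta^{1/4}\sqrt n\big)$.*

*It suffices that unlinkability hold for one fixed string. Privacy may be relaxed to $(\epsilon,\delta_0)$-differential privacy with $\delta_0\le1/(100N)$.*

The $\delta$ term affects only the constant when $\delta\le(t^4n)^{-2/5}$ in (a), or $\delta\le(t^2n)^{-2/3}$ in (b).

The proof has two parts. High resolution forces a report to carry information in many directions. Privacy forces that information to be repeated across rounds, and a bilinear test detects the repetition.

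Call the string for which unlinkability holds $0$, and label $d$ other strings $1,\dots,d$. Put $\kappa=e^\epsilon-1\le2\epsilon$. For a fixed seed, with expectations under $P_0$, define

$$\sigma=\frac1\kappa\Big(\frac{P_v(S)}{P_0(S)}-1\Big)_{v=1}^d,\qquad\sigma_i=\mathbb E[\sigma\mid S_i],\qquad J_i=\mathbb E\,\sigma_i\sigma_i^{\top}.$$

The vectors $\sigma$ and $\sigma_i$ have mean zero. By privacy, their coordinates lie in $[-1,1]$. Call round $i$ *$\rho$-informative* if at least $d/2$ eigenvalues of $J_i$ are at least $\rho$.

### 5.1 Resolution Requires Informative Rounds

**Lemma 2.** *If an $\epsilon$-private protocol resolves $x$, then $x\le2\sqrt n$. Moreover, put $\rho=x^2/(1600n)$.*

*(a) If $x\ge100$, $M>\sqrt N$ and $d=\lfloor x/100\rfloor$, then for some seed at least $T/2$ rounds are $\rho$-informative.*

*(b) If the protocol is seedless, $x\ge2$, $M>N$ and $d=\lfloor x^2/4\rfloor$, then every round is $\rho$-informative.*

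*Proof.* Describe a population on $\{0,\dots,d\}$ by its masses $\theta\in\mathbb R^d$ on the nonzero strings. Relative to its law under $P_0$, a round-$i$ report then has density $1+\kappa\langle\theta,\sigma_i\rangle\ge e^{-\epsilon}$. By Pinsker's inequality, two report laws with divergence $\chi^2$ give $N$-samples at total variation distance at most $\sqrt{N\chi^2/2}$.

Comparing $\theta=0$ with $\theta=e_1/x$ gives $0.9\le\kappa\sqrt{N/2}/x$. So $x\le2\sqrt n$. In particular, the $d+1$ strings exist in both cases.

Suppose that round $i$ is not informative. Let $\Gamma$ project onto the eigenvectors of $J_i$ with eigenvalue below $\rho$. Its diagonal entries lie in $[0,1]$ and sum to more than $d/2$. Hence more than $d/3$ strings $v$ have $\Gamma_{vv}\ge1/4$. Call these strings *hidden* in round $i$.

For a hidden $v$, the vector $y=\Gamma e_v/\Gamma_{vv}$ satisfies

$$y_v=1,\qquad\|y\|_2\le2,\qquad y^\top J_iy\le4\rho.$$

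Two populations with $\theta'-\theta=y/x$ have report divergence $\chi^2\le4e\kappa^2\rho/x^2$. Their $N$-samples are therefore at distance at most

$$\sqrt{8en\rho}\,/x<1/8. \tag{4}$$

For (b), note that $\|y\|_1\le2\sqrt d\le x$. The positive and negative parts of $y/x$ are thus valid populations $\theta'$ and $\theta$, with $\theta'_v=1/x$ and $\theta_v=0$. By (4), no test separates them with the required accuracy. So no round can fail to be informative.

For (a), the vector $y$ depends on the seed, so we use priors that do not. To test $v$, set $\theta_v=0$ under the first prior and $\theta_v=1/x$ under the second. Under both, draw the other $d-1$ coordinates independently with density $\psi^2$, where

$$\psi(z)=\sqrt{2d}\,\sin(\pi dz)\ \text{ on }[0,1/d],\qquad\psi=0\text{ elsewhere}.$$

The total mass is at most one. Let $\Psi$ be the product of the $d-1$ copies of $\psi$. Since $\int\psi'^2=\pi^2d^2$ and $\int\psi\psi'=0$, every shift $\Delta$ satisfies

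$$\|\Psi(\cdot-\Delta)-\Psi\|_2\le\|\langle\Delta,\nabla\Psi\rangle\|_2=\pi d\|\Delta\|_2.$$

By Cauchy–Schwarz, this also bounds the total variation distance between $\Psi^2$ and its shift. For $\|\Delta\|_2\le2/x$, it is less than $1/8$.

Consequently, if $v$ is hidden in round $i$ for a given seed, the priors can be coupled so that $\theta'-\theta=y/x$ with probability at least $7/8$. By (4), the two resulting laws of the round's reports are at distance at most $1/4$.

Suppose that every seed had fewer than $T/2$ informative rounds. Then, for every seed, at least one sixth of the pairs $(i,v)$ would have distance at most $1/4$. The average distance over seeds and pairs would be at most $7/8$. But resolution $x$ requires the average over seeds to be at least $0.9$ for every pair. ∎

### 5.2 Informative Rounds Can Be Linked

**Lemma 3.** *Fix a seed of an $\epsilon$-private protocol that is $(\Lambda,\delta,t)$-unlinkable for string $0$. Suppose that $0<\rho\le1$ and that at least $T/2$ rounds are $\rho$-informative. Then at least one of the following holds:*

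$$\rho\le C/T,\qquad\rho\le C\sqrt\delta,\qquad\min\{t\rho,1\}\le C\sqrt{\Lambda/d}.$$

*Proof.* Put $w=\min\{t,\lfloor1/\rho\rfloor\}$ and $\tau=w\rho$, so that $\frac12\min\{t\rho,1\}\le\tau\le1$. If $T<4w$, then $\rho<4/T$ and we are done. Otherwise let $h=\lfloor T/(2w)\rfloor\ge T/(4w)$, and choose a set $U$ of $hw$ informative rounds.

For $i\in U$, let $\Pi_i$ project onto the eigenvectors of $J_i$ with eigenvalue at least $\rho$. Define $g_i=J_i^{+}\Pi_i\sigma_i$, where $J_i^+$ is the pseudoinverse. This vector depends only on $S_i$, has mean zero, and satisfies

$$\mathbb E\,g_i\sigma^\top=\Pi_i,\qquad\mathbb E\,g_ig_i^\top\preceq I/\rho,\qquad\|g_i\|^2\le d/\rho^2. \tag{5}$$

Let $\bar g$ and $\bar\Pi$ be the averages over $U$, and put $K=\mathbb E\,\bar g\bar g^\top$.

*Step 1: privacy keeps the noise from averaging out.* Let $F$ project onto the eigenvectors of $K$ with eigenvalue below $1/16$. Since $\|\sigma\|^2\le d$,

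$$\mathrm{tr}(F\bar\Pi)=\mathbb E\langle F\bar g,\sigma\rangle\le\sqrt{d\,\mathrm{tr}(FK)}\le d/4.$$

Also $\mathrm{tr}\,\bar\Pi\ge d/2$ and $\bar\Pi\preceq I$. Hence $\mathrm{rank}(I-F)\ge\mathrm{tr}((I-F)\bar\Pi)\ge d/4$. That is, at least $d/4$ eigenvalues of $K$ are at least $1/16$.

*Step 2: choosing the windows.* Partition $U$ uniformly at random into $h$ windows of size $w$. For a given partition, let $G_a$ be the average of the $g_i$ in window $a$, and set

$$\Sigma_a=\mathbb E\,G_aG_a^\top,\qquad\Sigma=\frac1h\sum_a\Sigma_a,\qquad H=(\Sigma+I/\tau)^{-1}.$$

Let $V$ be the average of $\mathbb E\,g_ig_i^\top$ over $U$. Let $R$ be the average of $\mathbb E\,g_ig_{i'}^\top$ over ordered pairs $i\ne i'$ in $U$. Then

$$K=\frac V{hw}+\Big(1-\frac1{hw}\Big)R,\qquad\mathbb E_{\rm part}\Sigma=\frac Vw+\Big(1-\frac1w\Big)R.$$

The first identity, together with $V,K\succeq0$, gives $(1-1/w)R\preceq K$. By (5), it follows that $\mathbb E_{\rm part}\Sigma\preceq K+I/\tau$.

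Inversion is operator convex and order-reversing on positive definite matrices, so $\mathbb E_{\rm part}H\succeq(K+2I/\tau)^{-1}$. By Step 1, we can fix a partition with

$$\mathrm{tr}(HK)\ge\frac d4\cdot\frac{1/16}{1/16+2/\tau}\ge\frac{d\tau}{132}. \tag{6}$$

*Step 3: the linking statistic.* Put $Z_{ab}=G_a^\top HG_b$. Since $\|H\|\le\tau$, we have $|Z_{ab}|\le\tau d/\rho^2$.

For $a\ne b$, if the two windows come from different clients holding $0$, then $Z_{ab}$ has second moment $\mathrm{tr}(H\Sigma_aH\Sigma_b)$. Split $P$ into $P'$ and a remainder of mass at most $\delta$. Cauchy–Schwarz shows that, for a single client,

$$\mathbb EZ_{ab}\le\sqrt{\Lambda\,\mathrm{tr}(H\Sigma_aH\Sigma_b)}+\delta\tau d/\rho^2.$$

Now average $\mathbb EZ_{ab}$ over all $h^2$ pairs, including those with $a=b$. The average is $\mathrm{tr}(HK)$. The eigenvalues of $H\Sigma$ lie in $[0,1]$, so the diagonal pairs contribute $\mathrm{tr}(H\Sigma)/h\le d/h$.

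All the traces $\mathrm{tr}(H\Sigma_aH\Sigma_b)$ are nonnegative, and their average is $\mathrm{tr}((H\Sigma)^2)\le d$. Concavity of the square root and (6) now give

$$\frac\tau{132}\le\frac{4w}T+\frac{\delta\tau}{\rho^2}+\sqrt{\frac\Lambda d}.$$

One of the three terms on the right is at least $\tau/396$. These are the three stated alternatives. ∎

### 5.3 Proof of Theorem 3

Lemma 2 gives $x\le2\sqrt n$. Since $\Lambda\ge1$, we may assume that $x\ge100$. Apply Lemma 3 with the seed, $d$ and $\rho=x^2/(1600n)$ supplied by Lemma 2. At least one of the following holds:

$$x\le C\sqrt{n/T},\qquad x\le C\delta^{1/4}\sqrt n,\qquad d\le C\Lambda,\qquad dx^4\le C\Lambda n^2/t^2.$$

Substituting $d=\lfloor x/100\rfloor$ proves (a), and substituting $d=\lfloor x^2/4\rfloor$ proves (b).

The argument used unlinkability only for $P_0$. It used privacy only through $e^{-\epsilon}P_0\le P_v\le e^\epsilon P_0$. Under $(\epsilon,\delta_0)$-privacy, clipping $P_v$ into this band removes at most $\delta_0$ mass and adds at most $\delta_0$. Restoring the total mass within the band gives a law at total variation distance at most $\delta_0$ from $P_v$.

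This modification leaves $P_0$ unchanged. It reduces each test's gap in acceptance probability from $0.9$ to no less than $0.9-2N\delta_0\ge0.88$. That still exceeds $7/8$ and still gives $x\le2\sqrt n$, so the proof applies to the modified laws. ∎

## 6 Attack Models and Limitations

### 6.1 Picking a Client out of the Crowd

Suppose that an attacker holds one report from a client whose value is known, such as a default homepage. The attacker receives all $N$ reports of another round in random order and must find the same client.

**Corollary 1.** *Let $0<\eta\le1$, $M>N$, $T\ge C\eta^{-2}$ and $n\ge C\eta^{-6}$. Suppose that a seedless $\epsilon$-private protocol resolves $\eta\sqrt n$. For every string $v$, there are two rounds in which the attacker finds a client holding $v$ with probability at least $c\eta^{10}\epsilon^2$, whatever the other clients hold.*

*Proof.* Take $t=1$, $\delta=c\eta^4$ and $\Lambda=c\eta^6n\ge1$. With suitable constants, the bound in Theorem 3(b) is below $\eta\sqrt n$. So unlinkability fails for $v$ in some two rounds.

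For those rounds, let $E=\{P>\Lambda Q\}$. The restriction $P'$ of $P$ to the complement of $E$ has $\sum P'^2/Q\le\Lambda$. Hence $P(E)>\delta$.

The attacker chooses uniformly among the reports that form a pair in $E$ with the known report. Given any first report, the conditional $Q$-probability of $E$ is at most $1/\Lambda$. By privacy, each other client therefore qualifies with probability at most $e/\Lambda$. Conditioning on the target's two reports and applying Jensen's inequality, the attacker succeeds with probability at least

$$\frac{\delta}{1+eN/\Lambda}\ge c\eta^{10}\epsilon^2.\qquad∎$$

### 6.2 Worst-Case Tracking

Naor and Vexler [2] define tracking in the style of differential privacy. We apply their condition to all pairs of disjoint windows and all events $E$. A protocol is *$(\gamma,\delta)$-untrackable* if

$$P(E)\le e^\gamma Q(E)+\delta\quad\text{and}\quad Q(E)\le e^\gamma P(E)+\delta.$$

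A protocol has *permanent state* if its reports are independent and identically distributed given the value and a state drawn once. RAPPOR has permanent state, and so does the main algorithm of Section 2.

**Theorem 4.** *Fix $\epsilon,\gamma\in(0,1]$ and $t$, and let $N<M\le N^{O(1)}$. Up to factors polylogarithmic in $N$, the best resolution of an $\epsilon$-private, $(\gamma,\delta)$-untrackable protocol is $N^\alpha$, provided that $T\ge N^{1-2\alpha}$. The exponent $\alpha$ is as follows.*

| Requirement | With a seed | Seedless |
|---|---|---|
| $N^{-O(1)}\le\delta\le1/N$, arbitrary state | $2/5$ | $1/3$ |
| $\delta=0$, permanent state | $1/3$ | $1/4$ |

The proof is in the Appendix. Without a tracking requirement, the exponent is $1/2$ in both columns.

### 6.3 Limitations

Each round must be decodable on its own. This is what an operator needs when the reporting population may change from day to day. For a population known never to change, a single collection would suffice.

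Our attacker sees individual reports and is computationally unbounded. The bounds do not cover secure aggregation or interactive protocols. Windows may be arbitrary sets of rounds. Restricting them to consecutive rounds changes nothing when $t=1$ or when the protocol has permanent state, but it could matter otherwise.

We have not determined the sharp dependence on large $\epsilon$ or large $\delta$, and we have not optimized the constants.

## 7 Related Work

The closest work is that of Naor and Vexler [2]. They formalized tracking, showed that RAPPOR's published parameters permit it, and asked for better mechanisms or inherent limitations. Their histogram mechanism has approximate longitudinal privacy. In our notation it is $(0,\tilde O(t^2x^2/n))$-untrackable at error $1/x$, which gives no nontrivial accuracy when $\delta\le1/N$. Theorem 4 gives resolution $N^{2/5}$ in that regime, up to logarithms, for any fixed $\gamma\in(0,1]$, and shows that the exponent is optimal.

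For one-time collection, the $\sqrt n$ scale is well understood [3, 4]. Acharya and Sun [5] use dimension counting to show that clients running the same algorithm without shared randomness need long messages. Their argument limits plain memoization, whose linkability is the size of its alphabet. It does not apply once fresh noise makes reports long but hard to link. Later memoization schemes [6, 7] concentrate on values that change. Re-identification risk has been studied in [8, 9], and $\chi^2$-information also appears in the problem of detecting dependence between shuffled samples [10].

Several of our tools are borrowed. Hashing and Hadamard codes are standard in private frequency estimation [11, 12]. Nearly orthogonal codewords, and the gap between $x$ and $x^2$ measurements, are familiar from deterministic sketching [13]. Lemma 2 follows the information-matrix approach of [14, 15] and uses the usual prior for the van Trees inequality. Correlation tests against private mechanisms appear in tracing attacks [16]. The main new ingredient is Lemma 3, which bounds the information spectrum of single reports by the linkability of repeated ones.

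## 8 Summary

When all clients run one algorithm and each round is decoded separately, longitudinal privacy and unlinkability together have a polynomial cost. Over a long collection with a large dictionary and bounded linkability, the number of detectable strings grows as $N^{2/5}$ rather than $N^{1/2}$. RAPPOR's combination of cohorts, a permanent response and an instantaneous response reaches this limit when suitably encoded and tuned.

## References

[1] Ú. Erlingsson, V. Pihur and A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. *CCS*, 2014.

[2] M. Naor and N. Vexler. Can two walk together: Privacy enhancing methods and preventing tracking of users. *FORC*, 2020.

[3] J. Duchi, M. Jordan and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

[4] R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. *STOC*, 2015.

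[5] J. Acharya and Z. Sun. Communication complexity in locally private distribution estimation and heavy hitters. *ICML*, 2019.

[6] B. Ding, J. Kulkarni and S. Yekhanin. Collecting telemetry data privately. *NeurIPS*, 2017.

[7] H. Arcolezi, C. Pinzón, C. Palamidessi and S. Gambs. Frequency estimation of evolving data under local differential privacy. arXiv:2210.00262.

[8] T. Murakami and K. Takahashi. Toward evaluating re-identification risks in the local privacy model. arXiv:2010.08238.

[9] CJ Carey et al. Measuring re-identification risk. arXiv:2304.07210.

[10] S. Jiao, Y. Wu and J. Xu. The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

[11] R. Bassily, K. Nissim, U. Stemmer and A. Thakurta. Practical locally private heavy hitters. *NeurIPS*, 2017.

[12] J. Acharya, Z. Sun and H. Zhang. Hadamard response: Estimating distributions privately, efficiently, and with little communication. *AISTATS*, 2019.

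[13] J. Nelson, H. Nguyen and D. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *RANDOM*, 2012.

[14] J. Acharya, C. Canonne and H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Trans. Inf. Theory*, 2020.

[15] L. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

[16] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

## Appendix

### Deriving the Limits in Theorem 4

If a protocol is $(\gamma,\delta)$-untrackable, then $P'=\min\{P,e^\gamma Q\}$ has mass at least $1-\delta$ and satisfies $\sum P'^2/Q\le e^\gamma$. The limits in the first row follow from Theorem 3, because $\sqrt{n/T}\le N^\alpha$ and $\delta^{1/4}\sqrt n\le N^{1/4}$.

For the second row, assume that $x\ge100$, and take the seed, $d$ and $\rho$ from Lemma 2. With permanent state, all the $J_i$ are equal. So every round is informative, and $g_i=g(S_i)$ for a single function $g$.

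Let $\bar g$ be the average over all $T$ rounds. By (5), $\mathbb E\langle\bar g,\sigma\rangle\ge d/2$. Hence $\mathbb E\|\bar g\|^2\ge d/4$.

Let $\nu$ be the law of one report and $P$ the law of two, both for string $0$. The matrix

$$W(s,s')=\frac{P(s,s')}{\sqrt{\nu(s)\nu(s')}}$$

is positive semidefinite, since the reports are independent and identically distributed given the state. Its trace is at most $e^\gamma$, since $P(s,s)\le e^\gamma\nu(s)^2$.

By (5), the matrix $\Phi$ with rows $\sqrt{\nu(s)}\,g(s)^\top$ has squared operator norm at most $1/\rho$. Thus $\mathbb E\langle g_1,g_2\rangle=\mathrm{tr}(\Phi^\top W\Phi)\le e^\gamma/\rho$, and

$$\frac d4\le\mathbb E\|\bar g\|^2\le\frac d{\rho T}+\frac{e^\gamma}\rho.$$

It follows that $x^2\le Cn(1/T+1/d)$. Taking $d$ of order $x$ gives the exponent $1/3$, and taking $d$ of order $x^2$ gives $1/4$.

### Attaining the Limits in Theorem 4

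Use the algorithm of Section 2 with $m=1$ and $\beta=\min\{\epsilon,\gamma\}/10$. It suffices to show that $|\ln(P^\circ/Q^\circ)|\le\gamma/2$ outside an event of probability at most $\delta/2$ under each of $P^\circ$ and $Q^\circ$. Indeed, by (1), passing to $P$ and $Q$ changes the logarithm by at most $4\beta\le\gamma/2$, and it multiplies probabilities by at most $1.21$.

In (2), put $z_l=f_lf_l'$. We have $f_l=\tanh(\xi_l\,\mathrm{artanh}\,r)$, where $\xi_l$ is the sum of the $l$th bits in the first window. For $r\le1/2$, this gives $|f_l|\le2r|\xi_l|$, and likewise for $f_l'$.

*The case $\delta=0$.* Take $r^2=\gamma/(16t^2k)$. Then $|z_l|\le4r^2t^2=\gamma/(4k)$. Hence $|\sum_l\ln(1+z_l)|\le\gamma/2$ always.

*The case $\delta>0$.* Put $\ell=\ln(12k/\delta)$ and take

$$r^2=\frac{\gamma}{400\,t\sqrt k\,\ell^{3/2}}.$$

By Hoeffding's inequality, except with probability $4ke^{-\ell}$, all $2k$ bit sums have absolute value at most $tr+\sqrt{2t\ell}\le2.5\sqrt{t\ell}$. In that case every $|z_l|$ is at most

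$$z=25tr^2\ell=\frac{\gamma}{16\sqrt{k\ell}}.$$

Condition on values of $|z_1|,\dots,|z_k|$ that are all at most $z$. The $z_l$ remain independent. Their means are $0$ under $Q^\circ$ by symmetry, and $z_l^2$ under $P^\circ$ by (2). Apply Hoeffding's inequality again, together with $|\ln(1+z_l)-z_l|\le z_l^2$. Except with probability $2e^{-\ell}$,

$$|\ln(P^\circ/Q^\circ)|\le2kz^2+z\sqrt{2k\ell}\le\gamma/2.$$

The total exceptional probability is at most $(4k+2)e^{-\ell}\le\delta/2$.

Finally, apply Lemma 1 with $k$ of order $x$ when there is a seed, and of order $x^2\ln M$ when there is not. Up to logarithms and constants depending on $\epsilon,\gamma,t$, its requirement is $N\gtrsim x^2\sqrt k$ for $\delta>0$ and $N\gtrsim x^2k$ for $\delta=0$. These give the four exponents in the table. ∎
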